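# Strong and stable strong duality in set-valued optimization: A short proof along lines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem $\operatorname{WInf}\bigcup_{x\in X}[\Phi(x,0_Z)-L(x)]$, where $\Phi$ is a proper set-valued perturbation mapping, $L$ is a continuous linear operator, and the ordering cone $K$ has nonempty interior. Strong duality is proved when $\Phi-L$ is $K$-convexlike-convex and some $\Phi(\hat x,\cdot)$ is weakly $K$-upper bounded near $0_Z$ (Theorem 2). The proof works on one line of the image space at a time. It uses only the definition of the weak infimum and one separation in $Z\times\mathbb R$.

If the convexity assumption holds for every $L$, for instance if $\Phi$ is $K$-convex, this gives the stable strong duality theorem of Dinh and Long. Their printed statement makes that assumption only for $L=0$, although their proof uses it for every $L$, and in that form the statement is false (Example 1). Their theorem on the second Fenchel–Lagrange dual of a convex cone-constrained problem is recovered in full, under their qualifying condition with its lower continuity requirement removed (Theorem 3).

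**Keywords:** set-valued optimization, weak infimum, perturbation mapping, stable strong duality, convexlike mapping.

## 1. Introduction, Notation and Basic Tools

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, $Z^*$ is the topological dual of $Z$, and $\mathcal L(X,Y)$ is the space of continuous linear operators from $X$ to $Y$. For a perturbation mapping $\Phi:X\times Z\rightrightarrows Y\cup\{+\infty_Y\}$ and $L\in\mathcal L(X,Y)$, we study the pair

$$(P^L)\quad \operatorname{WInf}\bigcup_{x\in X}[\Phi(x,0_Z)-L(x)],\qquad\qquad (D^L)\quad \operatorname{WSup}\bigcup_{T\in\mathcal L(Z,Y)}[-\Phi^*(L,T)].$$

*Strong duality* means that the two values coincide and that every point of the dual value is attained. It is *stable* if it holds for all $L$.

Duality of this kind goes back to Nieuwenhuis [9] and Tanino [13]. In [13], [12] and [2] it is derived from subdifferentiability of the value mapping. For Lagrange duality, Löhne [8] combines scalarization with a scalar duality theorem, and Hernández et al. [6] give another proof by separation in $Y\times Z$. Dinh and Long [3], [4] also separate in $Y\times Z$, and reach stable strong duality through a representation of the epigraph of a conjugate mapping. These arguments rest on a previously developed calculus of infimal and supremal sets.

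The purpose of this paper is to prove the main result of [4], its Theorem 3, without that calculus. We fix $e\in\operatorname{int}K$ and restrict the problem to a line $y+\mathbb Re$ before separating. The separating functional then maps the separated set exactly onto a set of real numbers whose infimum gives a point of the dual objective.

One correction is unavoidable, because [4, Theorem 3] is false as printed. We prove its full conclusion under the hypothesis that its proof in [4] uses. Under the printed hypotheses we obtain strong duality for $L=0$, and an example shows that it can fail for every other $L$.

The whole proof consists of Lemma 1 below, Theorem 1 in Section 2, and Proposition 1 and Theorem 2 in Section 3. Section 4 applies the result to cone-constrained problems.

### The Weak Ordering

Let $K\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and fix $e\in\operatorname{int}K$. Then $K+\operatorname{int}K=\operatorname{int}K$. Since $e+y/t\to e$ as $t\to\infty$, each $y\in Y$ satisfies

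$$y+te\in\operatorname{int}K\quad\text{for all large }t. \tag{1}$$

Write $y<y'$ when $y'-y\in\operatorname{int}K$. Extend this transitive relation to $Y^\bullet:=Y\cup\{\pm\infty_Y\}$ by placing $-\infty_Y$ below, and $+\infty_Y$ above, all other elements.

**Definition 1** ([2], [13])**.** For $A\subset Y^\bullet$, the *weak infimum* $\operatorname{WInf}A$ is the set of all $w\in Y^\bullet$ such that

- (I1) no $a\in A$ satisfies $a<w$;
- (I2) whenever $u\in Y^\bullet$ and $w<u$, some $a\in A$ satisfies $a<u$.

Reversing the inequalities defines $\operatorname{WSup}A=-\operatorname{WInf}(-A)$. Finally, $\operatorname{WMax}A:=A\cap\operatorname{WSup}A$.

Removing $+\infty_Y$ from $A$ does not change $\operatorname{WInf}A$.

### Two Tools

For $y\in Y$ and $A\subset Y$, put

$$J(y,A):=\{t\in\mathbb R:\ y+te\in A+\operatorname{int}K\}.$$

The number $\inf J(y,A)$ is the well-known scalarization of Gerstewitz (see [5]) and of Pascoletti and Serafini [10]. Heyde [7, Proposition 5.4] uses it to parametrize the weakly minimal points of closed convex upper sets in $\mathbb R^q$, and the next lemma is a version of that idea. Nonlinear scalarization is applied to other vector dual problems in [1].

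**Lemma 1.** *If $\tau:=\inf J(y,A)$ is finite, then $y+\tau e\in\operatorname{WInf}A$.*

*Proof.* The set $J(y,A)$ is open, so it does not contain $\tau$. This is (I1). If $y+\tau e<u$, then $y+te<u$ for all $t$ near $\tau$. One such $t$ lies in $J(y,A)$, so $a<y+te<u$ for some $a\in A$. This is (I2). $\square$

The only theorem we quote is the basic separation theorem:

> **(Sep)** If $E$ is a convex subset of a real topological vector space, $\operatorname{int}E\ne\emptyset$ and $0\notin E$, then some continuous linear functional is positive on $\operatorname{int}E$ and nonnegative on $E$.

This is [11, Theorem 3.4(a)] for the sets $\operatorname{int}E$ and $\{0\}$, together with $E\subset\operatorname{cl}(\operatorname{int}E)$.

## 2. Perturbation Mappings and Their Conjugates along a Line

For $F:X\rightrightarrows Y\cup\{+\infty_Y\}$, the epigraph and the conjugate are

$$\operatorname{epi}_KF:=\{(x,y)\in X\times Y: y\in F(x)+K\},\qquad F^*(L):=\operatorname{WSup}\bigcup_{x\in X}[L(x)-F(x)].$$

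The epigraph of $F^*$ is defined in the same way. We call $F$ *proper* if its epigraph is nonempty, and *$K$-convex* if its epigraph is convex. It is *weakly $K$-upper bounded* on a set $U$ if a single $\hat y\in Y$ belongs to $F(x)+K$ for all $x\in U$.

Fix $L\in\mathcal L(X,Y)$. For $z\in Z$ and $T\in\mathcal L(Z,Y)$, set

$$\Psi_L(z):=\{v-L(x): x\in X,\ v\in\Phi(x,z)\cap Y\},\qquad N:=\Psi_L(0_Z),\qquad N_T:=\bigcup_{z\in Z}[\Psi_L(z)-T(z)].$$

By the definitions,

$$\operatorname{val}(P^L)=\operatorname{WInf}N,\qquad -\Phi^*(L,T)=\operatorname{WInf}N_T,\qquad N\subset N_T. \tag{2}$$

We use two conditions.

- $(CQ)$ There are $\hat x\in X$, $\hat y\in Y$ and a neighborhood $V$ of $0_Z$ such that $\hat y\in\Phi(\hat x,z)+K$ for all $z\in V$.
- $(H_L)$ For all $z_1,z_2\in Z$ and $\mu\in(0,1)$,
$$\mu\Psi_L(z_1)+(1-\mu)\Psi_L(z_2)\subset\Psi_L(\mu z_1+(1-\mu)z_2)+K.$$

The first is the qualifying condition of [4], and it implies $N\neq\emptyset$. The second says that $\Phi-L$ is *$K$-convexlike-convex*, or equivalently that $\operatorname{epi}_K\Psi_L$ is convex. This epigraph is the image of $\operatorname{epi}_K\Phi$ under the linear map $(x,z,y)\mapsto(z,y-L(x))$. Hence a $K$-convex $\Phi$ satisfies $(H_L)$ for every $L$.

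**Theorem 1.** *Assume $(CQ)$ and $(H_L)$, and let $y\in Y\setminus(N+\operatorname{int}K)$. Then there are $\tau\ge0$ and $z^*\in Z^*$ such that, with $T:=z^*(\cdot)e$,*

$$y+\tau e\in-\Phi^*(L,T).$$

*Proof.* The set

$$E:=\{(z,t)\in Z\times\mathbb R:\ y+te\in\Psi_L(z)+\operatorname{int}K\}$$

is convex by $(H_L)$, and $(0_Z,0)\notin E$ by the choice of $y$. By $(CQ)$, we have $\hat y-L(\hat x)\in\Psi_L(z)+K$ for all $z\in V$. Applying (1) to $y-\hat y+L(\hat x)$ therefore gives $r>0$ with $V\times(r,\infty)\subset E$.

Let $\ell$ be the functional given by (Sep). It is positive at $(0_Z,2r)$, so after scaling it has the form $\ell(z,t)=t-z^*(z)$ with $z^*\in Z^*$. For $T:=z^*(\cdot)e$ and $s\in\mathbb R$,

$$s\in\ell(E)\iff (z,s+z^*(z))\in E\text{ for some }z\iff y+se\in N_T+\operatorname{int}K.$$

Thus $J(y,N_T)=\ell(E)$, which is a nonempty subset of $[0,\infty)$. Lemma 1 and (2) finish the proof. $\square$

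## 3. Duality for General Set-Valued Problems

Let $M:=\bigcup_{T\in\mathcal L(Z,Y)}[-\Phi^*(L,T)]$, so that $\operatorname{val}(D^L)=\operatorname{WSup}M$. Strong duality for $(P^L)$–$(D^L)$ is the statement

$$\operatorname{WInf}N=\operatorname{WSup}M=\operatorname{WMax}M. \tag{3}$$

**Proposition 1 (Weak duality).** *There are no $v\in N$ and $m\in M$ with $v<m$.*

*Proof.* By (2), $m\in\operatorname{WInf}N_T$ for some $T$, and $v\in N_T$. Apply (I1). $\square$

**Theorem 2 (Strong and stable strong duality).** *Assume $(CQ)$. Then strong duality holds for $(P^L)$–$(D^L)$ for each $L$ satisfying $(H_L)$. In particular:*

1. *if $\Phi$ is $K$-convexlike-convex, strong duality holds for $L=0$;*
2. *if $\Phi-L$ is $K$-convexlike-convex for all $L$, for instance if $\Phi$ is $K$-convex, stable strong duality holds.*

*Proof.* We show that each of the three sets in (3) equals

$$B:=\{y\in Y^\bullet:\ \text{no }v\in N\text{ has }v<y,\text{ and no }m\in M\text{ has }y<m\}.$$

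If $y\in\operatorname{WInf}N$ and $y<m\in M$, then (I2) gives $v\in N$ with $v<m$, contrary to Proposition 1. So $\operatorname{WInf}N\subset B$, and symmetrically $\operatorname{WSup}M\subset B$. Also $B\cap M\subset\operatorname{WMax}M$, since a point of $M$ is its own witness in the reversed form of (I2). It therefore suffices to prove

$$B\subset M\cap\operatorname{WInf}N.$$

Let $y\in B$. Then (I1) holds for $y$ and $N$, and $y\ne+\infty_Y$ because $N\ne\emptyset$. Suppose that (I2) fails at some $u$ with $y<u$. Then $u\in Y\setminus(N+\operatorname{int}K)$, and Theorem 1 gives $\tau\geq 0$ with $y<u+\tau e\in M$, contrary to $y\in B$. Hence $y\in\operatorname{WInf}N$.

If $y\in Y$, Theorem 1 gives $\tau\ge0$ with $y+\tau e\in M$, and $y\in B$ forces $\tau=0$. If $y=-\infty_Y$, then $y\in\operatorname{WInf}N_T$ for every $T$, since (I1) is automatic and (I2) passes from $N$ to $N_T\supset N$. In both cases $y\in M$. $\square$

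**Remark 1.** The proof is unchanged if the union defining $M$ is taken over any nonempty family of operators containing those supplied by Theorem 1. In particular, the operators $z^*(\cdot)e$ suffice. Such operators are standard in this subject; see [4], [6], [8].

The epigraph representation, from which duality is deduced in [4], now comes as a consequence.

**Corollary 1.** *If $(CQ)$ holds and $(H_L)$ holds for all $L$, then*

$$\operatorname{epi}_K\Phi(\cdot,0_Z)^*=\bigcup_{T\in\mathcal L(Z,Y)}\operatorname{epi}_K\Phi^*(\cdot,T).$$

*Proof.* For $y\in Y$, the pair $(L,-y)$ lies in the left side exactly when $y\in\operatorname{WInf}N-K$, and in the right side exactly when $y\in M-K$. Theorem 2 gives $\operatorname{WInf}N\subset M$. Conversely, let $y\in M-K$. Then $J(y,N)\subset(0,\infty)$ by Proposition 1, and $J(y,N)\neq\emptyset$ by (1). Lemma 1 gives $y\in\operatorname{WInf}N-K$. $\square$

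In [4, Theorems 1 and 3], this representation and stable strong duality are asserted under $(CQ)$ and $(H_0)$ alone. Both assertions fail, even for scalar problems.

**Example 1.** Let $X=Y=Z=\mathbb R$, $K=\mathbb R_+$ and

$$\Phi(x,z)=\{x^2(1-z)^2\}.$$

All values are nonnegative and $\Phi(0,z)=\{0\}$ for every $z$. So $\Phi$ is $K$-convexlike-convex, and $(CQ)$ holds with $\hat x=\hat y=0$.

Take $L(x)=\lambda x$ with $\lambda\ne0$. Then $\Psi_L(1)=\mathbb R$, so $N_T=\mathbb R$ for every $T$. Hence

$$\operatorname{val}(P^L)=\{-\lambda^2/4\},\qquad \operatorname{val}(D^L)=\{-\infty\}.$$

Likewise, $(L,\lambda^2/4)$ belongs to the left side in Corollary 1 but not to the right side.

**Remark 2.** The gap in [4] is the claim, in the proof of its Theorem 1, that the set $\Delta_L=\{(-y,z):(z,y)\in\operatorname{epi}_K\Psi_L\}$ is convex. That claim is exactly $(H_L)$, and it does not follow from $(H_0)$. Thus Theorem 2 covers every case in which this step is valid. The issue does not arise in [3], where $\Phi$ is assumed $K$-convex.

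**Remark 3.** (a) The proof in [4] imports a lemma and three propositions, covering decompositions of $Y$, partition-style sets and an ordering of sets. It then characterizes epigraphs of conjugates, proves the representation in four steps, and converts it into (3). Of this material, only the elementary fact (1) and the use of a separation theorem remain above. The separation is the classical scalar one (compare [14, Theorem 2.7.1]), and no multiplier in $Y^*$ has to be constructed. The lattice of infimal sets, the subdifferentials and the scalar duality theorem used in [6] or [8] are not needed either.

(b) Separation along a line also requires less than separation in $Y\times Z$, since $(H_L)$ served only to make the sets $E$ convex. For example, take $X=\{0\}$, $Z=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$ and

$$\Phi(0,z)=\{(1,0),(0,1)\}+|z|e.$$

Each $E$ has the form $\{(z,t):t>|z|+c\}$, so our proof applies. Yet $e\in\operatorname{WInf}N$, and $(0,e)$ is interior to the convex hull of $\operatorname{epi}_K\Psi_0$. The hyperplane sought in [4] does not exist at this point.

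## 4. Duality under Cone Constraints

Let $F:X\rightrightarrows Y\cup\{+\infty_Y\}$ and $G:X\rightrightarrows Z\cup\{+\infty_Z\}$ be proper. Let $C\subset X$ be nonempty and convex, and let $S\subset Z$ be a nonempty closed convex cone. Infinite values affect none of the weak infima below, so we discard them and allow $F(x)$ and $G(x)$ to be empty. Consider

$$(CSP^L)\qquad \operatorname{WInf}\bigcup\{F(x)-L(x):\ x\in C,\ G(x)\cap(-S)\ne\emptyset\}.$$

Let $I_U$ equal $0_Y$ on $U$ and $+\infty_Y$ elsewhere, and put

$$\mathcal L^w_+(S,K):=\{T\in\mathcal L(Z,Y):T(S)\cap(-\operatorname{int}K)=\emptyset\}.$$

The dual problem $(CSD^i)$ of [4] is the weak supremum of the union of the sets $d_i$ below, over $T\in\mathcal L_+^w(S,K)$ and $L',L''\in\mathcal L(X,Y)$:

$$\begin{aligned}
d_1&:=\operatorname{WInf}\bigl[(F-L+T\circ G)(C)+T(S)\bigr],\\
d_2&:=\operatorname{WInf}\bigl[-F^*(L')-(I_C+T\circ G)^*(L-L')-I_{-S}^*(T)\bigr],\\
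d_3&:=\operatorname{WInf}\bigl[-F^*(L')-I_C^*(L'')-(T\circ G)^*(L-L'-L'')-I_{-S}^*(T)\bigr].
\end{aligned}$$

Following [4], define

$$\Phi_3(x,x',x'',z):=\begin{cases}F(x+x')&\text{if }x+x''\in C\text{ and }z\in-G(x)-S,\\ \{+\infty_Y\}&\text{otherwise,}\end{cases}$$

and put $\Phi_2(x,x',z):=\Phi_3(x,x',0,z)$ and $\Phi_1(x,z):=\Phi_3(x,0,0,z)$. For each $\Phi_i$, the problem $(P^L)$ is $(CSP^L)$.

To identify the duals we need a known sum rule (see [6, Proposition 2.1]), which also follows from Lemma 1.

**Lemma 2.** *For nonempty $A_1,\dots,A_n\subset Y$, one has $\operatorname{WInf}\sum_j\operatorname{WInf}A_j=\operatorname{WInf}\sum_jA_j$.*

*Proof.* For nonempty $A\subset Y$, Definition 1 shows that $\operatorname{WInf}A$ depends only on $A+\operatorname{int}K$. It equals $\{-\infty_Y\}$ if $A+\operatorname{int}K=Y$, and it is contained in $Y$ otherwise.

In the latter case, choose $p\in Y\setminus(A+\operatorname{int}K)$ and let $y\in A+\operatorname{int}K$. By (1), $y+te<p$ for all sufficiently negative $t$. So the open set $J(y,A)$, which contains $0$, has a finite negative infimum. Lemma 1 gives $y\in\operatorname{WInf}A+\operatorname{int}K$. Together with (I2), this yields

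$$\operatorname{WInf}A+\operatorname{int}K=A+\operatorname{int}K. \tag{4}$$

In particular, $\operatorname{WInf}A$ is never empty.

If $A_j+\operatorname{int}K=Y$ for some $j$, both sides of the asserted identity equal $\{-\infty_Y\}$. Otherwise, add the equalities (4) for $A_1,\dots,A_n$. $\square$

The qualifying conditions are as follows.

- $(CQ_1)$ Some $\hat x\in C$ has $F(\hat x)\ne\emptyset$ and $G(\hat x)\cap(-\operatorname{int}S)\ne\emptyset$.
- $(CQ_2)$ In addition, $F$ is weakly $K$-upper bounded on a neighborhood of this $\hat x$.
- $(CQ_3)$ In addition to both, $\hat x\in\operatorname{int}C$.

**Theorem 3.**

1. *Let $F$ be $K$-convex, let $G$ be $S$-convex, and let $i\in\{1,2,3\}$. If $(CQ_i)$ holds, then stable strong duality holds for $(CSP^L)$–$(CSD^i)$.*
2. *If $(CQ_1)$ holds, then strong duality holds for $(CSP^L)$–$(CSD^1)$ for each $L$ such that $(F-L)\times G$ is $K\times S$-convexlike on $C$, that is, such that the set*
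$$\bigcup_{x\in C}(F(x)-L(x)+K)\times(G(x)+S)$$
*is convex.*

*Proof.* We check the hypotheses of Theorem 2 for $\Phi_i$ and then identify its dual.

*Convexity.* The set $\operatorname{epi}_K\Phi_3$ is described by

$$(x+x',y)\in\operatorname{epi}_KF,\qquad x+x''\in C,\qquad (x,-z)\in\operatorname{epi}_SG.$$

In case 1 these are convex constraints, so every $\Phi_i$ is $K$-convex. In case 2, the set $\operatorname{epi}_K\Psi_L$ for $\Phi_1$ is the image of the given convex set under $(y,z)\mapsto(-z,y)$. So $(H_L)$ holds in both cases.

*Qualification.* Choose $\hat g\in G(\hat x)\cap(-\operatorname{int}S)$. Then $-\hat g-S$ is a neighborhood of $0_Z$, and

$$\Phi_3(\hat x,x',x'',z)=F(\hat x+x')\quad\text{whenever }x''\in C-\hat x\text{ and }z\in-\hat g-S.$$

Hence $(CQ_i)$ implies $(CQ)$ for $\Phi_i$.

*The dual objective.* For $\Phi_3$, use $x$, $x+x'$ and $x+x''$ as independent variables. The set in (2) that corresponds to the dual variable $(L',L'',T)$ becomes

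$$(F-L')(X)+(-L'')(C)+\bigl(T\circ G-(L-L'-L'')\bigr)(X)+T(S).$$

By Lemma 2, its weak infimum is $d_3$. For $\Phi_2$, the set is

$$(F-L')(X)+\bigl(T\circ G-(L-L')\bigr)(C)+T(S),$$

with weak infimum $d_2$. For $\Phi_1$, it is the set in the definition of $d_1$.

If $T\notin\mathcal L_+^w(S,K)$, choose $s\in S$ with $-T(s)\in\operatorname{int}K$. Then (1), with $-T(s)$ in place of $e$, gives $T(S)+\operatorname{int}K=Y$, so $d_i=\{-\infty_Y\}$. The dual variables supplied by Theorem 1 therefore have $T\in\mathcal L^w_+(S,K)$. This set contains $0$, so Theorem 2 and Remark 1 apply. $\square$

**Remark 4.** (a) For $i=3$, part 1 is [4, Theorem 4] without the assumption that $G$ is lower continuous at $\hat x$. For $i=2$, it is [4, Theorem 5(ii)].

(b) Part 2 corrects [4, Theorem 5(i)], which asserts stable strong duality under $(CQ_1)$ when only $F\times G$ is convexlike. For a counterexample to that assertion, take $X=Y=Z=C=\mathbb R$, $K=S=\mathbb R_+$, $F(x)=\{0\}$ and $G(x)=\{\min(x^2,2)-1\}$. For $L=0$ the set in part 2 is the convex set $\mathbb R_+\times[-1,\infty)$, and $(CQ_1)$ holds at $\hat x=0$. For $L(x)=x$ the primal value is $\{-1\}$, whereas $d_1=\{-\infty\}$ for every $T$ because $G$ is bounded.

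## References

[1] Boţ RI, Grad SM. Duality for vector optimization problems via a general scalarization. *Optimization*, 2011; **60**, 1269–1290.

[2] Boţ RI, Grad SM, Wanka G. Duality in Vector Optimization. Berlin: Springer; 2009.

[3] Dinh N, Long DH. A perturbation approach to vector optimization problems: Lagrange and Fenchel–Lagrange duality. *J. Optim. Theory Appl.*, 2022; **194**, 713–748. arXiv:2105.14312.

[4] Dinh N, Long DH. Stable strong duality for a class of cone-constrained set-valued optimization problems: A perturbation approach. *Sci. Tech. Dev. J.*, 2023; **26**(3), 2987–2995.

[5] Gerth C, Weidner P. Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.*, 1990; **67**, 297–320.

[6] Hernández E, Löhne A, Rodríguez-Marín L, Tammer C. Lagrange duality, stability and subdifferentials in vector optimization. *Optimization*, 2013; **62**(3), 415–428. arXiv:1211.0419.

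[7] Heyde F. Geometric duality for convex vector optimization problems. 2011; arXiv:1109.3592.

[8] Löhne A. Vector Optimization with Infimum and Supremum. Berlin: Springer; 2011.

[9] Nieuwenhuis JW. Supremal points and generalized duality. *Math. Operationsforsch. Statist. Ser. Optim.*, 1980; **11**, 41–59.

[10] Pascoletti A, Serafini P. Scalarizing vector optimization problems. *J. Optim. Theory Appl.*, 1984; **42**, 499–524.

[11] Rudin W. Functional Analysis (2nd ed). New York: McGraw-Hill; 1991.

[12] Song W. Conjugate duality in set-valued vector optimization. *J. Math. Anal. Appl.*, 1997; **216**, 265–283.

[13] Tanino T. Conjugate duality in vector optimization. *J. Math. Anal. Appl.*, 1992; **167**, 84–97.

[14] Zălinescu C. Convex Analysis in General Vector Spaces. River Edge, NJ: World Scientific; 2002.
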